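# Least squares or intractability: misspecification in large contextual optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For which optimization problems can one efficiently match the decisions of the best linear cost predictor when that predictor is misspecified? We study large problems in which the feature–cost pairs of the coordinates are i.i.d., all coordinates share one predictor, and all feasible decisions have the same total. The data distribution has finite support and stays fixed as the dimension grows, along a sequence on which normalized optimal values converge. The compact feasible sets are otherwise arbitrary.

The answer is governed by the *order* of the problem: the number of moments of the cost distribution that determine the limiting optimal value. Least squares is asymptotically best in class, at every level of misspecification, if and only if the order is two. For every other order, provided rare events have negligible value, it is NP-hard to find a linear predictor that achieves any fixed fraction of the best gain over ignoring the context.

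If the learner may return any policy, a problem of finite order $k$ with $m$ features is solved with $O(m^{k-1})$ samples at fixed accuracy, by a regression method that never looks at the feasible set. Statistical query learners need complexity $m^{\Omega(k)}$, and no polynomial bound holds for infinite order. For routing on a grid, least squares is asymptotically best in class when the aspect ratio diverges, and training is NP-hard when it stays bounded.

## 1 Introduction

### 1.1 Problem overview

In predict-then-optimize, a model forecasts the objective of an optimization problem and a solver acts on the forecast. The model can be fitted for accuracy, which is called *Sequential Learning and Optimization* (SLO). It can also be fitted for the quality of its decisions, which is called *Integrated Learning and Optimization* (ILO). The main argument for ILO is misspecification: when the hypothesis set misses the true cost function, its most accurate member need not make the best decisions.

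Bennouna et al. (2024) seek a tractable method that finds the best member at any level of misspecification. Binary classification shows that no polynomial-time method does so for all feasible sets and distributions, unless P = NP. This leaves open which optimization problems admit such a method, and what the method must look like.

We study this question in the following model. Decisions lie in a compact set $W_d\subset\mathbb R^d$ with at least two points, on which $\sum_e w_e$ equals a constant $s_d$. Paths in layered networks, rankings, bisections and budget allocations have this form. Coordinate $e$ has features $x_e\in\mathbb R^m$ and cost $c_e$, and the pairs $(x_e,c_e)$ are independent with common law $P$.

A random variable is *simple* if it takes finitely many values, each with rational probability. We take $P$, and all joint laws below, to be simple. The support may be exponentially large in $m$.

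A policy $\pi$ maps $(x_1,\dots,x_d)$ to a point of $W_d$. A predictor $g:\mathbb R^m\to\mathbb R$ induces the policy that minimizes $\sum_e g(x_e)w_e$. Ties are broken by any fixed rule that sees only the predictions. The hypothesis set consists of the linear predictors $\theta^\top x$. Nothing is assumed about $\mathbb E(c\mid x)$.

Every decision that ignores the context has expected cost $s_d\mathbb Ec$. We measure a policy by its normalized *gain* over that cost:
$$
G_d(\pi)=\frac{s_d\,\mathbb Ec-\mathbb E\sum_e c_e\pi_e}{\omega_d},\qquad 
\omega_d=\mathbb E\max_{w\in W_d}\sum_e r_ew_e>0 .
$$
Here the $r_e$ are independent uniform signs. We write $G_d(g)$ and $G_d(\theta)$ for the gains of induced policies.

### 1.2 Our focus and contributions

We attach to the family $(W_d)$ an *order*, which turns out to be even or infinite. It determines the complexity of matching the best linear predictor as $d\to\infty$. In the table, Assumption 1 says that rare events have negligible value. It holds automatically for finite order.

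| Order | Finding the best linear predictor, given $P$ | Matching it with any policy, from samples |
|---|---|---|
| $2$ | least squares | $O(m)$ samples, polynomial time |
| $k=4,6,\dots$ | NP-hard within any constant factor | $O(m^{k-1})$ samples, time $m^{O(k)}$; statistical query lower bound $m^{\Omega(k)}$ |
| $\infty$, with Assumption 1 | NP-hard within any constant factor | no polynomial statistical query learner |
| $\infty$, without Assumption 1 | least squares fails; complexity not classified here | no sample bound independent of $P$ and $d$ |

Sample bounds are for bounded costs and fixed accuracy. A sample is one pair $(x,c)$.

Both algorithms in the table ignore the feasible set. Thus, in this model and in the senses of the table, looking at the optimization problem during training does not enlarge the class of problems with an efficient best-in-class guarantee. ILO can still help on particular distributions.

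**Example 1.** Let $x$ be uniform on $\{-3,-1,1,3\}$, with respective costs $-1,2,-2,1$. Then $\operatorname{Cov}(x,c)=1/2$, so least squares chooses $\theta>0$.

Suppose the task is to select half of $d$ items. Any $\theta>0$ pays $1/2$ per selected item in the limit, while any $\theta<0$ pays $-1/2$. Least squares makes the worst possible choice.

Suppose instead that the task is to cross a long, thin grid. By Theorem 2 and Corollary 1, the limiting gain is $\operatorname{sign}(\theta)/(2\sqrt5)$. On the same data, least squares now makes the best choice. ◁

### 1.3 Quantifying sensitivity to misspecification

For a simple real variable $\xi$ with independent copies $\xi_e$, let
$$
F_d(\xi)=\frac1{\omega_d}\,\mathbb E\max_{w\in W_d}\sum_e(\mathbb E\xi-\xi_e)w_e .
$$
This is the gain from knowing the costs exactly when they are distributed as $\xi$. Up to the tie-breaking convention, the misspecification gap of Bennouna et al. equals $\omega_d\big(F_d(c)-\sup_\theta G_d(\theta)\big)$. We place no restriction on this gap.

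Every simple variable can be realized on a uniform $n$-point space for some $n$. On each such space the functions $F_d$ are uniformly Lipschitz, by Lemma 1 below. A diagonal argument therefore gives a subsequence on which $F_d(\xi)$ converges for every simple $\xi$. **We work along such a sequence throughout**, and call the limit $F$. Different subsequences may have different limits, and the results apply to each.

**Definition 1.** The *order* of $(W_d)$ is the least $k$ such that $F(\xi)$ depends only on $\mathbb E\xi,\dots,\mathbb E\xi^k$. It is infinite if no such $k$ exists. A family of order two is *universal*.

A uniform sign $r$ has $F(r)=1$, while $F(0)=0$, so the order is at least two. By translation and scaling, universality means that $F(\xi)$ equals the standard deviation $\sigma(\xi)$.

### 1.4 Previous approaches

**Surrogate losses.** Elmachtoub and Grigas (2022) introduced the convex SPO+ loss. Huang and Gupta (2024) use the fact that decision loss is a directional derivative of the optimal value, which we also use. Their surrogates are consistent under misspecification but nonconvex. Under uniqueness and margin conditions, Bennouna et al. (2024) analyze a surrogate whose nonzero minimizers are best in class. Their procedure for finding a nonzero minimizer assumes that its iterates have a limit point, and comes without a running-time bound.

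**Comparing SLO and ILO.** Hu et al. (2022) and Elmachtoub et al. (2023) compare the two approaches statistically. Mandi et al. (2024) and Liu (2026) survey the area. Gupta and Rusmevichientong (2021) study a different limit with many coordinates, in which each cost is observed with noise.

**Hardness.** Guruswami and Raghavendra (2009) and Feldman et al. (2012) prove strong hardness results for learning halfspaces. Bucarey et al. (2023) show that empirical regret minimization is NP-complete when the polytope is part of the input. These results exhibit hard feasible sets, whereas we must treat every nonuniversal family satisfying Assumption 1. We borrow the moment-matching test of Feldman et al., and the folding and decoding of Guruswami et al. (2012) and Briët et al. (2015). Our statistical query bound uses the parity argument of Kearns (1998) and Blum et al. (1994).

**Universality and calibration.** Universality of optimal values is known for spin glasses (Carmona and Hu, 2006) and thin grids (Glynn and Whitt, 1991; Bodineau and Martin, 2005). We verify it by the Lindeberg method, as in Chatterjee (2005). The functional $F$ is a deviation measure of the kind studied by Rockafellar et al. (2006), and Theorem 2 is in the spirit of Kakutani's (1939) characterizations of Euclidean space. Algorithm 1 adapts the calibrated multiaccuracy method of Gopalan et al. (2023). Our contribution is the structure theorem for the order and the classification that follows from it.

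Section 2 develops the structure theorem. Section 3 derives the algorithms and lower bounds. Section 4 computes the order of standard problems, and Section 5 concludes. Longer proofs are in the appendix.

## 2 Our approach

### 2.1 Rewriting the gain through responses

The *response* of a policy records how strongly it avoids a coordinate with features $x$:
$$
\rho_\pi(x)=-\frac1{\omega_d}\sum_e\big(\mathbb E(\pi_e\mid x_e=x)-\mathbb E\pi_e\big).
$$
For rational $p\in(0,1]$, let $b_p$ be a Bernoulli($p$) variable independent of the sign $r$. Put $\psi_d(p)=F_d(rb_p)$ and $\psi(p)=F(rb_p)$.

**Lemma 1.**

1. $F_d$ is nonnegative, positively homogeneous, subadditive and unchanged by adding constants. The function $\psi_d$ is nondecreasing, $\psi_d(1)=1$, and
$$
F_d(\zeta)\le2\|\zeta\|_\infty\,\psi_d(p)\quad\text{whenever }\mathbb P(\zeta\ne0)\le p.\tag{1}
$$
2. Every policy satisfies $G_d(\pi)=\mathbb E[\rho_\pi c]$. Moreover $\mathbb E[\rho_\pi\zeta]\le F_d(\zeta)$ for every $\zeta$ jointly distributed with $x$.
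3. The policy induced by $\xi=g(x)$ has response $R_d(\xi)$. The function $R_d$ is nondecreasing, depends only on the solver and the law of $\xi$, and satisfies $\mathbb E[R_d(\xi)\xi]=F_d(\xi)$.

***Proof.*** The first properties follow from the definition. Symmetrization gives
$$
\omega_dF_d(\zeta)\le2\,\mathbb E\max_w\sum_e r_e\zeta_ew_e.
$$
The map $a\mapsto\mathbb E\max_w\sum_e r_ea_ew_e$ is convex and even in each coordinate, so it is nondecreasing in each $|a_e|$. This proves (1) and the monotonicity of $\psi_d$.

Independence across coordinates gives
$$
\omega_d\,\mathbb E[\rho_\pi\zeta]=\mathbb E\sum_e(\mathbb E\zeta-\zeta_e)\pi_e.
$$
This proves part 2 and the equality in part 3. Finally, suppose one predicted cost increases. Adding the optimality inequalities before and after the change shows that the corresponding coordinate of the solution cannot increase. Hence $R_d$ is nondecreasing. □

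Part 1 passes to the limit $F$. We also need a tail bound. Suppose $\mathbb E[\rho\zeta]\le F_d(\zeta)$ for all $\zeta$. Testing with $\operatorname{sign}\rho$, and then with its restriction to $\{|\rho|>2/p\}$, gives
$$
\mathbb E|\rho|\le2,\qquad \mathbb E\big[|\rho|\,\mathbf 1\{|\rho|>2/p\}\big]\le2\psi_d(p).\tag{2}
$$
The same holds with $F,\psi$ in place of $F_d,\psi_d$.

**Assumption 1** (rare events have negligible value). $\psi(p)\to0$ as $p\to0$.

Without this assumption, even well-specified models cannot be learned uniformly.

**Proposition 1.** Suppose $\psi(p)\ge a>0$ for all $p$. For every $n$ and every learner using $n$ samples, there is a well-specified $P$, with $m=1$ and $|c|\le1$, on which the learner's expected gain is at most $\sup_\theta G_d(\theta)-a/4$ for infinitely many $d$.

***Proof.*** Let $x=b_p$, and consider the two laws $c=x$ and $c=-x$. Their best gains sum to $F_d(x)+F_d(-x)\ge\psi_d(2p)$.

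Use the same sampled features under both laws. With probability at least $1-np$, all of them are zero. The learner then returns the same policy under both laws, and its two gains cancel. Every gain is at most 2, so the two expected shortfalls sum to at least $\psi_d(2p)-4np$. Take $p\le a/(16n)$. □

### 2.2 Characterizing the order

For a simple variable $\xi$, let $\mathcal R(\xi)$ be the set of functions $R$ on its support such that
$$
\mathbb E[R(\xi)\xi]=F(\xi),\qquad \mathbb E[R(\xi)\zeta]\le F(\zeta)\ \text{ for every simple pair }(\xi,\zeta).
$$
This set is closed and convex. By Lemma 1 it contains every limit point of the responses $R_d$. Its members have mean zero, and by (2) they satisfy
$$
|R(t)|\le 2/\mathbb P(\xi=t).\tag{3}
$$
They are also nondecreasing. To see this, form $\zeta$ by exchanging two values of $\xi$ on events of equal probability. Then $F(\zeta)=F(\xi)$, so $\mathbb E[R(\xi)(\zeta-\xi)]\le0$.

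Call $\xi$ a *lattice variable* if its support is $\{0,1,\dots,L\}$ for some $L$. We identify a polynomial with its restriction to the support.

**Theorem 1.** Let $j\ge2$. If the order is at most $j$, then $\psi(p)\le C_jp^{1/j}$, and every member of every $\mathcal R(\xi)$ is a polynomial of degree less than $j$. Under Assumption 1, the following are equivalent.

1. The order is at most $j$.
2. For every lattice variable $\xi$, the set $\mathcal R(\xi)$ contains a polynomial of degree less than $j$.
3. For every simple $\xi$, the set $\mathcal R(\xi)$ contains a polynomial of degree less than $j$ that is nondecreasing on all of $\mathbb R$.

Consequently, every finite order is even.

The proof is in Appendix A.1. The last assertion is what makes the dichotomy exact. Our hardness reduction needs a response that is not quadratic, whereas the failure of least squares only supplies one that is not linear. The absence of order three closes this gap.

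**Lemma 2.** Suppose Assumption 1 holds and the order exceeds $j\ge2$. Then there are a lattice variable $\xi$, a rational-valued function $f$ with $|f|\le1$, and constants $\varepsilon_0>0$ and $d_0$ such that
$$
\mathbb E[f(\xi)\xi^i]=0\quad(0\le i<j),\qquad \mathbb E[R_d(\xi)f(\xi)]\ge\varepsilon_0\quad(d\ge d_0).
$$

***Proof.*** By Theorem 1, there is a lattice variable for which the compact convex set $\mathcal R(\xi)$ misses the space of polynomials of degree less than $j$. Strict separation gives an $f$ orthogonal to that space with $\min_{R\in\mathcal R(\xi)}\mathbb E[Rf]>0$. The orthogonality constraints are rational, so $f$ can be taken rational and then rescaled. The functions $R_d$ are bounded, and all their limit points lie in $\mathcal R(\xi)$. □

## 3 Technical approach

We address three questions in turn. The first is when least squares suffices. The second is whether another efficient method can find the best linear predictor when least squares does not. The third is what changes if the learner may leave the hypothesis set.

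### 3.1 When least squares is best in class

Let $\theta_{\rm LS}$ minimize $\operatorname{Var}(c-\theta^\top x)$. This is least squares with an intercept. The intercept does not affect the set of optimal decisions.

**Theorem 2.** The family is universal if and only if, for every $P$,
$$
\sup_\theta G_d(\theta)-G_d(\theta_{\rm LS})\longrightarrow0 .
$$
In that case $G_d(\theta)\to\operatorname{Cov}(\theta^\top x,c)/\sigma(\theta^\top x)$, uniformly over all $\theta$ for which $\theta^\top x$ is nonconstant.

***Proof.*** Suppose $F=\sigma$. Let $\xi$ be $\theta^\top x$ standardized to mean zero and variance one. Lemma 1 gives, for every real $t$,
$$
t\,G_d(\theta)\le F_d(\xi+tc)-F_d(\xi).\tag{4}
$$
The variables $\xi+tc$ with $|t|\le1$ lie in a fixed compact set of functions on the support of $P$. On that set $|F_d-\sigma|\le\delta_d$, where $\delta_d\to0$. Using $\sqrt{1+y}\le1+y/2$, we obtain
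$$
t\big(G_d(\theta)-\operatorname{Cov}(\xi,c)\big)\le \tfrac12t^2\operatorname{Var}c+2\delta_d .
$$
Use both signs of $t$, let $d\to\infty$, and then let $t\to0$. This proves the uniform convergence.

By Cauchy–Schwarz, $\theta_{\rm LS}$ maximizes the limit. If $\theta_{\rm LS}^\top x$ is constant, then its gain and all the limits are zero.

Conversely, suppose least squares is always asymptotically best. Let $x=\xi$ be standardized, and let $c=\pm h(\xi)$, where $h(\xi)$ is orthogonal to $1$ and $\xi$. Then $\theta_{\rm LS}=0$, which has gain zero. Comparison with $\theta=1$, for both signs, shows that $\mathbb E[R_d(\xi)h(\xi)]\to0$.

Every limit point of $R_d$ is therefore affine, and so equals $t\mapsto F(\xi)t$. It follows that
$$
F(\zeta)\ge F(\xi)\,\mathbb E[\xi\zeta]
$$
for all standardized $\xi$ and $\zeta$. Take a sign $r$ independent of $\xi$. Apply the inequality along $\xi\cos\varphi+r\sin\varphi$, in $n$ equal steps from $0$ to $\pi/2$ and in both directions. Since $\cos^n(\pi/2n)\to1$, we get $F(\xi)=F(r)=1$. □

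### 3.2 Hardness for the other families

**Theorem 3.** Fix a nonuniversal family satisfying Assumption 1. There are $\varepsilon_0>0$ and $d_0$ with the following property. For every $\delta\in(0,\varepsilon_0)$, given an explicitly listed rational distribution $P$ with $c\in\{-1,1\}$, it is NP-hard to distinguish the following cases.

- **Yes:** some $\theta$ has $G_d(\theta)\ge\varepsilon_0$ for all $d\ge d_0$.
- **No:** every $\theta$ has $G_d(\theta)\le\delta$ for all $d$.

Moreover, unless P = NP, there is no $\lambda>0$ for which a polynomial-time algorithm always returns $\hat\theta$ with
$$
\limsup_d G_d(\hat\theta)\ge\lambda\,\sup_\theta\liminf_dG_d(\theta).
$$

The proof is in Appendix A.2. The feasible sets are fixed in advance, and optimizing over them may be trivial. All of the difficulty is in training.

Lemma 2 supplies a predictor that is useful for decisions, although its mean and variance are the same under both values of the cost. The reduction hides this predictor among many features. In a No instance, most conditional laws of any linear predictor are constant or nearly Gaussian, so its thresholds reveal almost nothing about the cost. Responses are monotone, and hence the predictor has almost no gain.

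### 3.3 Learning arbitrary policies

Let $\mathcal P$ be the space of polynomials of degree less than $k$ on $\mathbb R^m$, and let $D=\dim\mathcal P=O(m^{k-1})$. Let $\operatorname{clip}$ be projection onto $[-1,1]$, and let $H$ be the convex function with $H(0)=0$ and $H'=\operatorname{clip}$.

**Algorithm 1** (calibrated polynomial regression). The inputs are $k$ and an integer $T$. Set $n=DT^2$ and $f_1=0$. For $t=1,\dots,T$:

1. On $n$ fresh samples, choose $q\in\mathcal P$ minimizing the average of $H(f_t+q)-c\,(f_t+q)$. Set $g_t=\operatorname{clip}(f_t+q)$.
2. Round $g_t$ to the nearest multiple of $1/T$, obtaining $\bar g_t$.
3. On $n$ fresh samples, let $f_{t+1}$ be the mean cost on each level set of $\bar g_t$. Use zero on level sets with no sample.

Return $\bar g_t$ for a uniformly random $t$.

Step 1 is a convex quadratic program that is bounded below. It can therefore be solved exactly in polynomial time.

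**Theorem 4.** Let $|c|\le1$, let $\varepsilon\in(0,1)$, and take $T=\lceil C_k\varepsilon^{-k-2}\rceil$ for a suitable constant $C_k$. Algorithm 1 uses $O_k(m^{k-1}\varepsilon^{-3k-6})$ samples. Its running time is polynomial in this number and in the bit length of the samples. For every family of order at most $k$, its output $g$ satisfies
$$
\mathbb E\Big[\liminf_dG_d(g)\Big]\ge\sup_\theta\limsup_dG_d(\theta)-\varepsilon .
$$

The exponent of $m$ must grow linearly with the order for statistical query learners. Such a learner accesses $P$ by submitting functions $\phi(x,c)\in[-1,1]$ and receiving their expectations up to an adversarial error $\tau$. This model includes gradient methods that use approximate expectations of bounded gradients.

**Theorem 5.** Suppose Assumption 1 holds and the order exceeds $j\ge2$. There are $\varepsilon>0$ and $d_0$ such that the following holds for all $m>j$ and $d\ge d_0$. Suppose a learner makes $q$ queries of tolerance $\tau$. Suppose also that, for every $P$ with $|c|\le1$, it returns a policy with expected gain at least $\sup_\theta G_d(\theta)-\varepsilon$. Then
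$$
q/\tau^2\ge\varepsilon\binom{m-1}{j}.
$$
The learner may know $W_d$, use unlimited computation and return any policy.

The proofs are in Appendices A.3 and A.4. For finite order $k\ge4$, taking $j=k-1$ gives $q/\tau^2=\Omega(m^{k-1})$. For infinite order, $q$ and $1/\tau$ cannot both be polynomial in $m$ and $1/\varepsilon$. If Assumption 1 fails, the proof of Proposition 1 with $p\le\tau/2$ rules out every tolerance that is independent of $P$ and $d$.

## 4 Applications

### 4.1 A criterion for combinatorial problems

**Theorem 6.** Let $W_d$ be the convex hull of $K\ge2$ vectors in $\{0,1\}^d$, each with $s$ ones. Both $K$ and $s$ may depend on $d$.

1. If $s\log^2K=o(\omega_d^3)$, the family is universal.
2. If $\log K=O(s)$ and $\omega_d=\Omega(s)$, then Assumption 1 holds and the order is infinite.
3. Fix $d$. Let $g(x)$ and $c$ have mean zero, variance one and absolute value at most $B$. Put $\delta=6(Bs\log^2K)^{1/3}/\omega_d$. If $9B^2\log K\le s$ and $\delta\le1/20$, then
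$$
\big|G_d(g)-\operatorname{Cov}(g(x),c)\big|\le\sqrt{5\delta}.
$$

The proof is in Appendix A.5. Part 3 applies to nonlinear predictors as well. We do not claim that its rate is sharp.

One always has $\omega_d\le\min\{s,\sqrt{2s\log K}\}$. When the second bound is tight up to a constant, the entropy per selected item, $(\log K)/s$, decides the classification. If it tends to zero, part 1 applies. If it stays bounded away from zero, part 2 applies.

### 4.2 Routing, ranking and selection

**Corollary 1.** Consider directed routing from $(0,0)$ to $(a,b)$ on the grid, with edge costs, $a\ge b\ge1$ and $a\to\infty$.

- If $a/b\to\infty$, least squares is asymptotically best in class for every $P$.
- If $a/b$ is bounded, Theorem 3 applies, and Theorem 5 applies for every $j\ge2$.

***Proof.*** Here $s=a+b$ and $K=\binom sb\le\min\{2^s,(es/b)^b\}$. Place $b$ rectangles of size $\lfloor a/b\rfloor\times1$ corner to corner. Each has two edge-disjoint boundary routes. Under random signs, choosing the better route gains $\Omega(\sqrt{a/b})$ in expectation. Hence $\omega_d=\Omega(\sqrt{ab})$.

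If $a/b$ is bounded, then $\omega_d=\Omega(s)$. If it diverges, then
$$
s\log^2K/\omega_d^3=O\big(\sqrt{b/a}\,\log^2(2ea/b)\big)\to0 .
$$
Apply Theorems 6 and 2. □

**Example 2** (ranking and bisection). Order $n$ items, with one cost for each ordered pair. Then $s=\Theta(n^2)$ and $\log K\le n\log n$. Inserting each new item first or last, whichever is better, shows that $\omega_d=\Omega(n^{3/2})$. The family is universal.

Minimum bisection of the complete graph is universal by the same estimates. For the lower bound on $\omega_d$, place the vertices two at a time on opposite sides, in the better orientation. ◁

**Example 3** (selection). Select a fixed fraction in $(0,1)$ of $d$ items. Choosing the better item in each of $\min(s,d-s)$ disjoint pairs gives $\omega_d=\Omega(s)$. Also $\log K\le d$. So the order is infinite and training is NP-hard, although the optimization problem is solved by sorting. ◁

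**Example 4** (every even order occurs). For even $k$, let
$$
W_d=\Big\{w:\sum_ew_e=0,\ \|w\|_{k/(k-1)}\le1\Big\}.
$$
Norm duality and the law of large numbers give $F(\xi)=\min_a\|\xi-a\|_k$. The order is exactly $k$. The case $k=2$ is a long–short portfolio with a Euclidean risk budget. ◁

## 5 Conclusion

For large problems with i.i.d. coordinates and a fixed total, the difficulty of addressing misspecification is governed by the number of moments that determine the optimal value. Order two is exactly the case in which least squares is asymptotically best in class. At every other order, if rare events have negligible value, finding a good linear predictor is NP-hard. Allowing arbitrary policies restores tractability for finite order, and within the statistical query model only then.

The limit is taken with $P$ fixed, and the dimension at which it becomes accurate depends on $P$. We have not treated contexts that affect all coordinates at once, or feasible sets with a variable total. We have also not classified the complexity of training linear predictors when Assumption 1 fails.

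## References

- Bennouna, O., Zhang, J., Amin, S., and Ozdaglar, A. (2024). Addressing misspecification in contextual optimization. arXiv:2409.10479.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Bodineau, T. and Martin, J. (2005). A universality property for last-passage percolation paths close to the axis. *Electronic Communications in Probability*.
- Briët, J., Regev, O., and Saket, R. (2015). Tight hardness of the non-commutative Grothendieck problem. *FOCS*. arXiv:1412.4413.
- Bucarey, V., Calderón, S., Muñoz, G., and Semet, F. (2023). Decision-focused predictions via pessimistic bilevel optimization: complexity and algorithms. arXiv:2312.17640.
- Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'IHP, Probabilités et Statistiques*.
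- Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
- Elmachtoub, A. N. and Grigas, P. (2022). Smart "predict, then optimize". *Management Science*.
- Elmachtoub, A. N., Lam, H., Zhang, H., and Zhao, Y. (2023). Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. arXiv:2304.06833.
- Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. (2012). Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*.
- Glynn, P. W. and Whitt, W. (1991). Departures from many queues in series. *Annals of Applied Probability*.
- Gopalan, P., Hu, L., Kim, M. P., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
- Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science*.
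- Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM Journal on Computing*.
- Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2012). Bypassing UGC from some optimal geometric inapproximability results. *SODA*.
- Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*.
- Huang, M. and Gupta, V. (2024). Decision-focused learning with directional gradients. *NeurIPS*.
- Kakutani, S. (1939). Some characterizations of Euclidean space. *Japanese Journal of Mathematics*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*.
- Liu, M. (2026). Decision-focused learning: when and why traditional prediction models fail. arXiv:2606.21773.
- Mandi, J., Kotary, J., Berden, S., Mulamba, M., Bucarey, V., Guns, T., and Fioretto, F. (2024). Decision-focused learning: foundations, state of the art, benchmark and future opportunities. *Journal of Artificial Intelligence Research*.
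- Rockafellar, R. T., Uryasev, S., and Zabarankin, M. (2006). Generalized deviations in risk analysis. *Finance and Stochastics*.

## Appendix

### A.1 Proof of Theorem 1

**Step 1: consequences of finite order.** Suppose the order is at most $j$. Fix the probabilities of $n\ge j$ atoms, and consider the map from their locations to the first $j$ moments. At distinct locations its Jacobian has rank $j$, by the Vandermonde determinant.

Let $\zeta$ be uniform on $\{1,\dots,j\}$. By the inverse function theorem, every moment vector near that of $\zeta$ belongs to a variable uniform on $j$ points of $[0,j+1]$.

Take $rb_p$ independent of $\zeta$. For $t\ge1$, the first $j$ moments of $\zeta+t\,rb_p$ differ from those of $\zeta$ by $O_j(pt^j)$. Choose $t=c_jp^{-1/j}$ with $c_j$ small. If $t\ge1$, moment matching and (1) give $F(\zeta+t\,rb_p)\le2(j+1)$. Hence
$$
t\psi(p)\le F(\zeta+t\,rb_p)+F(-\zeta)\le4j+2 .
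$$
If $t<1$, the same bound follows from $\psi\le1$. Thus $\psi(p)\le C_jp^{1/j}$.

Now let $R\in\mathcal R(\xi)$. If $\xi$ has at most $j$ atoms, then $R$ is a polynomial of degree less than $j$ by interpolation. Otherwise, let $h(\xi)$ be orthogonal to $1,\xi,\dots,\xi^{j-1}$. The implicit function theorem gives a curve $\xi_u=\xi+uh(\xi)+o(u)$ along which the first $j$ moments are constant. Therefore
$$
0=F(\xi_u)-F(\xi)\ge u\,\mathbb E[R(\xi)h(\xi)]+o(u).
$$
Both signs of $u$ are allowed, so $\mathbb E[Rh]=0$. Thus $R$ is a polynomial of degree less than $j$. In particular, condition 1 implies condition 2.

**Step 2: condition 2 implies condition 3.** By translation and positive scaling, condition 2 holds whenever the support is a finite arithmetic progression. For constant $\xi$ take $R=0$. So let $\xi$ have two atoms $a<b$.

Define $\xi_n$ using an independent coin. With probability $1-p_n$, round $\xi$ to $\frac1n\mathbb Z$. With probability $p_n$, draw uniformly from $\frac1n\mathbb Z\cap[-n,n]$. Choose rational $p_n>0$ with $n^jp_n\to0$ and $n\psi(p_n)\to0$. Then $F(\xi_n)\to F(\xi)$, by subadditivity and (1).

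For large $n$ the support of $\xi_n$ is the whole grid. So there is a polynomial $R_n\in\mathcal R(\xi_n)$ of degree less than $j$. By (3), it is bounded uniformly in $n$ at the roundings of $a$ and $b$. Being nondecreasing on the grid, it is uniformly bounded at all grid points between them. Interpolating at grid points near $j$ fixed points of $(a,b)$ bounds its coefficients.

A subsequence therefore converges to a polynomial $R$, which is nondecreasing on $\mathbb R$. The rare event contributes $O(n^jp_n)$ to $\mathbb E[R_n(\xi_n)\xi_n]$, and likewise to $\mathbb E[R_n(\xi_n)\zeta]$ for each fixed $\zeta$. Passing to the limit in the definition of $\mathcal R(\xi_n)$ gives $R\in\mathcal R(\xi)$.

**Step 3: condition 3 implies condition 1.** Let $\nu_0,\nu_1$ be simple laws on a bounded interval $I$ with the same first $j$ moments. If either is a point mass they coincide, so assume that neither is.

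Fix $h>0$. Take a finite set $\Gamma\subset I$ that contains both supports and has consecutive gaps at most $h$. For rational $\eta\in(0,1/2)$ and rational $t\in[0,1]$, put
$$
\mu_t=(1-\eta)\big((1-t)\nu_0+t\nu_1\big)+\eta\,\mathrm{Unif}(\Gamma).
$$
These laws all have the same first $j$ moments.

Let $R_t$ be the polynomial that condition 3 gives for $\mu_t$. Either $\mu_t\ge\nu_0/4$ or $\mu_t\ge\nu_1/4$. By (3) and monotonicity, $R_t$ is uniformly bounded on one of two fixed intervals of positive length. Hence $|R_t'|\le C$ on $I$, where $C$ depends only on $\nu_0,\nu_1,I$ and $j$.

Take $n>|\Gamma|/\eta$, and couple $\xi\sim\mu_t$ and $\xi'\sim\mu_{t+1/n}$ by their quantiles. Their distribution functions differ by at most $1/n$, which is less than the mass of every point of $\Gamma$. So $\xi$ and $\xi'$ are always equal or adjacent in $\Gamma$. Also $\mathbb E|\xi'-\xi|\le|I|/n$. Together these give $\mathbb E(\xi'-\xi)^2\le h|I|/n$.

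Let $\Psi$ be an antiderivative of $R_t$. It has degree at most $j$, so $\mathbb E\Psi(\xi')=\mathbb E\Psi(\xi)$. Taylor's theorem gives
$$
F(\xi')-F(\xi)\ge\mathbb E[R_t(\xi)(\xi'-\xi)]\ge-\frac C2\,\mathbb E(\xi'-\xi)^2\ge-\frac{Ch|I|}{2n}.
$$
Summing over $n$ steps yields $F(\mu_1)\ge F(\mu_0)-Ch|I|/2$. Let $\eta\to0$, using (1) and Assumption 1, and then let $h\to0$. We get $F(\nu_1)\ge F(\nu_0)$, and equality follows by symmetry.

**Step 4: parity.** Suppose the order is at most an odd number $j\ge3$. Step 1 gives Assumption 1, so condition 3 holds. A nondecreasing polynomial cannot have the positive even degree $j-1$. Hence condition 3 holds with $j-1$ in place of $j$, and the order is at most $j-1$. □

### A.2 Proof of Theorem 3

A Label Cover instance consists of a regular graph $(V,E)$ and maps $\pi_{e,v}:[n_1]\to[n_2]$, one for each endpoint $v$ of each edge $e$. A labelling $\ell:V\to[n_1]$ satisfies $e=vw$ if $\pi_{e,v}(\ell(v))=\pi_{e,w}(\ell(w))$.

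We use the following theorem of Guruswami et al. (2012), in the form of Briët et al. (2015, Theorem 2.1).

*For all $\alpha,\gamma>0$ there are constants $n_1,n_2$, and a constant $t_0$ depending only on $\alpha$, for which it is NP-hard to distinguish satisfiable instances from instances where every labelling satisfies less than an $\alpha$ fraction of the edges. The instances have three further properties.*

- *For every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.*
- *Every fibre of every $\pi_{e,v}$ has at most $t_0$ elements.*
- *Every set containing an $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.*

**Step 1: the reduction.** By Theorem 1 the order exceeds three. Take $\xi\sim\nu$, $f$, $\varepsilon_0$ and $d_0$ from Lemma 2 with $j=3$. The measures $\nu_{\pm1}=(1\pm f)\nu$ are probability laws with a common mean and a common positive variance.

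Let $U$ be the space of vectors $a=(a_v)_{v\in V}$, with $a_v\in\mathbb R^{n_1}$, such that
$$
\sum_{i\in\pi_{e,v}^{-1}(l)}a_v(i)=\sum_{i\in\pi_{e,w}^{-1}(l)}a_w(i)\qquad(e=vw\in E,\ l\in[n_2]).\tag{5}
$$
Compute a rational matrix $A$ whose columns span $U$.

To sample from $P$, choose $v\in V$ and $c\in\{-1,1\}$ uniformly and independently. Draw $Z_1,\dots,Z_{n_1}$ independently from $\nu_c$. Put these values in block $v$ of an otherwise zero vector $X$, and set $x=A^\top X$. The distribution $P$ has polynomial size. Its linear predictors are exactly
$$
\theta^\top x=\sum_ia_v(i)Z_i,\qquad a\in U .
$$

**Step 2: satisfiable instances.** Let $a_v$ be the unit vector of the label of $v$ in a satisfying labelling. Then $a\in U$. The corresponding predictor has law $\nu$, and $\mathbb E(c\mid\theta^\top x)=f(\theta^\top x)$. By Lemmas 1 and 2, its gain is at least $\varepsilon_0$ for $d\ge d_0$.

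**Step 3: decoding.** Fix $\eta,\tau\in(0,1)$. Set $\alpha=\eta^2\tau^4/64$, and then choose $\gamma$ with $\gamma(16t_0^2/\tau^2)^2\le\eta^2/4$. We claim that in a No instance, for every $a\in U$, the set
$$
V_0=\{v:\|a_v\|_\infty>\tau\|a_v\|_2\}
$$
contains less than an $\eta$ fraction of the vertices.

Suppose not. For $v\in V_0$ define
$$
L_v=\Big\{i:|a_v(i)|\ge\frac{\tau\|a_v\|_2}2\Big\},\qquad B_v=\Big\{i:|a_v(i)|\ge\frac{\tau\|a_v\|_2}{4t_0}\Big\}.
$$
Then $1\le|L_v|\le4/\tau^2$ and $|B_v|\le16t_0^2/\tau^2$.

By regularity and the choice of $\gamma$, at most an $\eta^2/4$ fraction of the edges have an endpoint $v\in V_0$ at which $\pi_{e,v}$ is not injective on $B_v$. So at least an $\eta^2/4$ fraction of the edges lie inside $V_0$ and are injective in this sense at both ends.

Take such an edge $e=vw$ with $\|a_v\|_2\ge\|a_w\|_2$, and put $b=\tau\|a_v\|_2$. Choose $i$ with $|a_v(i)|>b$. The other entries in its fibre lie outside $B_v$, so the fibre sum has absolute value at least $3b/4$. By (5), the same is true of the corresponding fibre at $w$.

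That fibre has at most one element of $B_w$, and its remaining entries contribute at most $b/4$. It therefore contains an $i'$ with $|a_w(i')|\ge b/2$. Thus $i\in L_v$ and $i'\in L_w$ satisfy $e$.

Label each $v\in V_0$ independently and uniformly from $L_v$. The expected fraction of satisfied edges is at least $(\eta^2/4)(\tau^4/16)=\alpha$. This contradiction proves the claim.

**Step 4: no threshold is informative.** For any $\theta$, put
$$
\Delta(\theta)=\sup_t\big|\mathbb E[c\,\mathbf 1\{\theta^\top x>t\}]\big| .
$$
Consider a No instance, and condition on a vertex $v\notin V_0$. If $a_v=0$, the predictor is constant and contributes nothing.

Otherwise, the predictor has the same mean and variance under both values of $c$. By the Berry–Esseen theorem, both conditional distribution functions are within
$$
C_\nu\|a_v\|_3^3/\|a_v\|_2^3\le C_\nu\tau
$$
of the same Gaussian distribution function. Hence $\Delta(\theta)\le\eta+C_\nu\tau$ for every $\theta$.

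**Step 5: from thresholds to gains.** Choose $p$ with $\sup_d\psi_d(p)\le\delta/4$. This is possible because Assumption 1 handles all large $d$, and each remaining $\psi_d$ decreases to zero as $p\to0$.

Let $M=2/p$, and let $\rho=R_d(\theta^\top x)$. The projection of $\rho$ onto $[-M,M]$ equals
$$
-M+\int_{-M}^M\mathbf 1\{\rho>u\}\,du.
$$
Since $R_d$ is nondecreasing, each event in the integral is a threshold event for $\theta^\top x$. Using $\mathbb Ec=0$ and (2), we obtain
$$
G_d(\theta)\le2M\Delta(\theta)+2\psi_d(p)\le4\Delta(\theta)/p+\delta/2.\tag{6}
$$
Choose $\eta$ and $\tau$ with $\eta+C_\nu\tau\le\delta p/8$. Then $G_d(\theta)\le\delta$ in every No instance.

For the last assertion, take $\delta<\min(\lambda,1)\varepsilon_0$. Inequality (6) holds in Yes instances too. In such an instance, the algorithm's output must therefore have $\Delta(\hat\theta)>\delta p/8$. This condition can be checked in polynomial time, and it never holds in a No instance. □

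### A.3 Proof of Theorem 4

Constants may depend on $k$. Put $h=1/T$ and $L(g)=\mathbb E_P(c-g)^2$. Also put
$$
\bar c_t=\mathbb E_P(c\mid\bar g_t),\qquad e_t^2=\mathbb E_P(\bar g_t-\bar c_t)^2.
$$
In this proof, $\mathbb E$ without a subscript averages over the training samples and the returned round.

**Step 1: uniform convergence.** Given the earlier rounds, the class $\{\operatorname{clip}(f_t+q):q\in\mathcal P\}$ has pseudo-dimension at most $D$. Its Rademacher complexity is therefore $O(\sqrt{D/n})=O(h)$.

By contraction, the expected uniform deviation between sample and population means is $O(h)$ for the functions $(c-g)^2$. It is $O(Mh)$ for the functions $(c-g)\varphi$, for any fixed $\varphi$ with $|\varphi|\le M$.

**Step 2: calibration.** For $|c|\le1$,
$$
H(u)-cu+c^2/2\ge(\operatorname{clip}u-c)^2/2,
$$
with equality when $|u|\le1$. Comparison with $q=0$ shows that $g_t$ has no larger empirical squared error than $f_t$. Hence $\mathbb EL(\bar g_t)\le\mathbb EL(f_t)+O(h)$.

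By orthogonality,
$$
L(f_{t+1})=L(\bar g_t)-e_t^2+\mathbb E_P(f_{t+1}-\bar c_t)^2 .
$$
The last term is the error of estimating bounded means on at most $2T+1$ cells from $n$ samples. Its expectation is $O(T/n)=O(h)$. Summing over the rounds and using $L(f_1)\le1$ gives $\mathbb Ee_t^2=O(h)$ for the returned round.

**Step 3: comparison with a linear predictor.** Fix $\theta$. Passing to a subsequence gives $R\in\mathcal R(\theta^\top x)$ such that $\rho=R(\theta^\top x)$ satisfies $\mathbb E_P[\rho c]=\limsup_dG_d(\theta)$.

By Theorem 1, $\rho$ agrees on the support of $P$ with a member of $\mathcal P$. The optimality condition in step 1 of the algorithm therefore says that the sample mean of $(c-g_t)\rho$ is zero.

Split $\rho$ according to whether $|\rho|\le2/p$. Step 1 controls the bounded part. Inequality (2) controls the remainder, both in the population and in expectation over the sample. Rounding contributes $O(h)$, since $\mathbb E_P|\rho|\le2$. Thus
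$$
\mathbb E\big|\mathbb E_P[(c-\bar g_t)\rho]\big|=O\big(h/p+p^{1/k}\big).\tag{7}
$$

**Step 4: the gain.** Let $R_d$ be the response of the predictor $\bar g_t$. Lemma 1 gives
$$
G_d(\bar g_t)=\mathbb E_P[R_d(\bar g_t)\bar c_t]\ge F_d(\bar g_t)-F_d(\bar g_t-\bar c_t).
$$
Since $F(\bar g_t)\ge\mathbb E_P[\rho\bar g_t]$, it follows that
$$
\liminf_dG_d(\bar g_t)\ge\mathbb E_P[\rho\bar g_t]-F(\bar g_t-\bar c_t).
$$

Split $\bar g_t-\bar c_t$ according to whether its absolute value exceeds $\varepsilon$. By (1), Chebyshev's inequality and Theorem 1,
$$
F(\bar g_t-\bar c_t)\le2\varepsilon+O\big((e_t^2/\varepsilon^2)^{1/k}\big).
$$
Take $h\le\varepsilon^{k+2}$ and a rational $p\in[\varepsilon^k/2,\varepsilon^k]$. Step 2, Jensen's inequality and (7) give
$$
\mathbb E\liminf_dG_d(\bar g_t)\ge\limsup_dG_d(\theta)-O(\varepsilon).
$$
The constant does not depend on $\theta$. Take the supremum over $\theta$ and rescale $\varepsilon$. The total number of samples is $2DT^3$. □

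### A.4 Proof of Theorem 5

**Step 1: the distributions.** Take $\xi\sim\nu$ on $\{0,\dots,L\}$ and $f$ from Lemma 2. Since $f\ne0$, we have $L\ge j$.

For $0\le i\le L-j$, let $\beta_i$ be the law of $i+\mathrm{Binomial}(j,1/2)$. The signed measures $y\mapsto(-1)^{y-i}\beta_i(y)$ are multiples of $j$-th finite differences. They are linearly independent and annihilate the polynomials of degree less than $j$. Counting dimensions, there are rational numbers $\lambda_i$ with
$$
f(y)\nu(y)=\sum_i\lambda_i(-1)^{y-i}\beta_i(y).
$$

Because $\nu$ has full support, there is a rational $p>0$ with $\nu\ge p\sum_i\beta_i$. Scale $f$ down so that $|\lambda_i|\le p/2$ for all $i$. Then choose $\varepsilon>0$ with $\mathbb E[R_df]\ge2\varepsilon$ for $d\ge d_0$.

We first define the law of the features. For each $i$, with probability $p$, let $x=(i+j/2,z)$, where $z$ is uniform on $\{-\frac12,\frac12\}^{m-1}$. With the remaining probability let $x=(y,0)$, where $y$ is distributed according to the remaining measure $\nu-p\sum_i\beta_i$.

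For a $j$-set $S\subset[m-1]$ and signs $\kappa\in\{-1,1\}^S$, let $c\in\{-1,1\}$ have conditional mean
$$
\mu_{S,\kappa}(x)=\frac{\lambda_i}p\prod_{l\in S}(-2\kappa_lz_l)
$$
in the first case, and conditional mean zero in the second.

Let $\theta=(1,\kappa)$, with zeros outside $S$. In the first case,
$$
\theta^\top x=i+\#\{l\in S:\kappa_lz_l>0\}.
$$
So $\theta^\top x\sim\nu$ and $\mathbb E(c\mid\theta^\top x)=f(\theta^\top x)$. The best linear gain is therefore at least $2\varepsilon$.

**Step 2: the queries.** Fix the learner's random bits. Consider the *null run*, in which every query is answered as if $c$ were an independent uniform sign.

Write a query as $\phi_0(x)+c\,\phi_1(x)$, with $|\phi_1|\le1$. Its true expectation differs from the null answer by $\mathbb E[\phi_1\mu_{S,\kappa}]$. The functions $\mu_{S,\kappa}$ have norm at most one and are orthogonal for distinct $S$. Changing $\kappa$ can only change their sign. By Bessel's inequality, the null run is valid for all but at most $q/\tau^2$ sets $S$.

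Let the oracle give the null answer whenever that answer is valid. For every nonexceptional $S$, the learner then returns the same policy for all $\kappa$. Its gain is linear in $\mu_{S,\kappa}$, so it averages to zero over $\kappa$. For an exceptional $S$, the gain is at most $F_d(c)=1$.

Average over $S$, $\kappa$ and the random bits. The guarantee requires an expected gain of at least $\varepsilon$, so
$$
\varepsilon\le\frac{q}{\tau^2\binom{m-1}j}.\qquad\square
$$

### A.5 Proof of Theorem 6

**Step 1: an invariance bound.** Let $\xi$ have mean zero and variance one, with $|\xi|\le B$ and $B^2\log K\le s$. We show that
$$
|F_d(\xi)-1|\le4(Bs\log^2K)^{1/3}/\omega_d.\tag{8}
$$

Put $\Phi(y)=\beta^{-1}\log\sum_w\exp(\beta y^\top w)$, summing over the $K$ solutions. It exceeds $\max_wy^\top w$ by an amount between zero and $\beta^{-1}\log K$.

Let $p_e(y)=\partial_e\Phi(y)$. Then $\sum_ep_e=s$, and
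$$
|\partial_e^3\Phi|=\beta^2p_e(1-p_e)|1-2p_e|\le\beta^2p_e .
$$
Changing $y_e$ within $[-B,B]$ multiplies $p_e$ by at most $\exp(2\beta B)$.

Draw each $y_e$ independently, from the law of $-\xi$ with probability $t$ and as a uniform sign otherwise. The derivative of $\mathbb E\Phi(y)$ in $t$ is the sum, over $e$, of the effect of exchanging these two laws in coordinate $e$.

Their first two moments agree, and their third absolute moments are at most $B$. Taylor expansion at $y_e=0$ therefore bounds the absolute value of the derivative by
$$
\tfrac13B\beta^2\exp(2\beta B)\sum_e\mathbb Ep_e(y)=\tfrac13B\beta^2\exp(2\beta B)\,s .
$$
Take $\beta=(\log K/(Bs))^{1/3}$, so that $\beta B\le1$. Integrating in $t$ and adding $\beta^{-1}\log K$ gives (8).

**Step 2: parts 1 and 3.** Since $\omega_d\le\sqrt{2s\log K}$, the hypothesis of part 1 implies $\log K=o(s)$. So (8) eventually applies to every fixed standardized variable, and $F=\sigma$.

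For part 3, let $\xi=g(x)$ and $|t|\le1/2$. The variable $\xi+tc$ has standard deviation in $[1/2,3/2]$, and its standardization is bounded by $3B$. By (8),
$$
|F_d(\xi+tc)-\sigma(\xi+tc)|\le\delta\,\sigma(\xi+tc).
$$
Inequality (4) holds for any predictor, and gives
$$
t\big(G_d(g)-\operatorname{Cov}(\xi,c)\big)\le t^2/2+5\delta/2 .
$$
Take $t=\pm\sqrt{5\delta}$.

**Step 3: part 2.** Suppose $\log K\le As$ and $\omega_d\ge as$. For $\beta>0$ we have $\mathbb E\exp(\beta rb_p)\le\exp(pe^\beta)$. The exponential moment bound for a maximum, with $\beta=\log(1/p)$, gives
$$
\psi_d(p)\le\frac{\log K+spe^\beta}{\beta\omega_d}\le\frac{A+1}{a\log(1/p)} .
$$
So Assumption 1 holds.

Solutions are nonnegative, so $F(\mathbf 1_E)\le\mathbb P(E)/a$ for every event $E$. Consequently, every member of every $\mathcal R(\xi)$ is at most $1/a$ on the support of $\xi$.

Suppose the order were a finite number $k$. Let $\xi_n$ equal $n$ with probability $p_n>0$, and let it be a uniform sign otherwise. Choose $p_n$ rational with $n^kp_n\to0$ and $n\psi(p_n)\to0$. Then $F(\xi_n)\to1$.

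Theorem 1 gives nondecreasing polynomials $R_n\in\mathcal R(\xi_n)$ of degree less than $k$. By (3) they are uniformly bounded on $[-1,1]$, so a subsequence converges to a nondecreasing polynomial $R$. Since $R_n\le1/a$ on $(-\infty,n]$, the limit is bounded above on $\mathbb R$, and is therefore constant. But
$$
1=\lim_n\mathbb E[R_n(\xi_n)\xi_n]=\frac{R(1)-R(-1)}2,
$$
which is a contradiction. The order is infinite. □
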